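# A Short Proof of the $O(1/k^2)$ Rate of an Accelerated Inexact Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** He and Yuan proved an $O(1/k^2)$ bound for an accelerated inexact proximal point algorithm, with nondecreasing proximal parameters, for minimizing a smooth convex function over a closed convex set. We give a short, self-contained proof of their bound, with the same constant, for every iterate after the starting point, where the bound can fail. The proof shows that the objective of the proximal subproblem, evaluated at one explicit feasible point, already converges at the required rate. It streamlines the test-point argument known for accelerated gradient methods: it uses the same elementary inequalities, but needs only one vector identity, no extrapolated auxiliary sequence and no special treatment of the first step.

**Keywords** Convex minimization · Proximal point algorithm · Relative error · Acceleration · Short proof

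## 1 Introduction

The proximal point algorithm (PPA) originates in the works of Moreau [1], Martinet [2] and Rockafellar [3]. In [4], He and Yuan combined a computable relative error criterion for its subproblems with Nesterov's extrapolation [5]. Their main result [4, Theorem 5.1] is an $O(1/k^2)$ bound on the objective residual, for a smooth convex objective and nondecreasing proximal parameters. In this paper, we prove that bound for all $k\ge 2$ by estimating the proximal subproblems themselves. The case $k=1$, which is included in the printed statement but not in its proof, is false. The closest earlier arguments are those of Tseng [6] and of Chambolle and Dossal [7] for accelerated proximal gradient methods.

Section 2 reviews the known proofs and explains what we remove from them. Section 3 recalls the inexact criterion, and Sect. 4 estimates a single step. The main theorem is proved in Sect. 5, where the proof is also compared with its predecessors. Section 6 concludes.

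## 2 Motivation

The problem under study is

$$\min\{f(x)\mid x\in\Omega\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. It is further assumed in [4] that $\nabla f$ is Lipschitz continuous and that (1) has a solution. Neither assumption is needed below.

Given a center $y^k$ and a parameter $\lambda_k>0$, the $k$th proximal subproblem is to minimize

$$\varphi_k(w):=f(w)+\frac1{2\lambda_k}\|y^k-w\|^2\tag{2}$$

over $w\in\Omega$. Güler [8] obtained the rate $O(1/k^2)$ by choosing the centers through extrapolation. His analysis uses Nesterov's estimate sequences, which are recursively built model functions whose minima bound the objective values from above. Further accelerated inexact methods are analyzed in [9, 10], and error criteria are surveyed in [11].

The proof in [4] follows Beck and Teboulle [12]. A one-step inequality is applied twice per iteration, at the current iterate and at a solution $x^*$. The two results are combined using the extrapolation parameters $t_k$, and a square is completed. This shows that the energy

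$$E_k:=t_k^2\big(f(x^{k+1})-f(x^*)\big)+\frac{\|u^k\|^2}{2\lambda_k},\qquad u^k:=t_kx^{k+1}-(t_k-1)x^k-x^*,\tag{3}$$

is nonincreasing. The first energy $E_1$ is then estimated separately.

The simplest earlier argument that we know for a bound of this type is that of [6, 7]; see also [13, Theorem 10.34]. It applies the one-step inequality only once, at the test point

$$w^k:=\Big(1-\frac1{t_k}\Big)x^k+\frac1{t_k}x^*.\tag{4}$$

It then rewrites the two resulting distances in terms of $u^{k-1}$ and $u^k$, which leads again to (3). Other short accounts interpret acceleration as an approximate PPA [14] or as gradient descent in moving coordinates [15, Sect. 4.5]. In continuous time, coordinates dilated about $x^*$ are used in [16].

We borrow the test point (4), but we do not pass to (3). The one-step inequality says that every feasible value of $\varphi_k$ is an upper bound for $f(x^{k+1})$. It is therefore enough to show that $\varphi_k(w^k)$ is small, and this follows by comparing two consecutive subproblems term by term.

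## 3 The Inexact Criterion

In the method of [4], an approximate solution $z^{k+1}$ of the subproblem is corrected by a projection:

$$x^{k+1}=P_\Omega\big[y^k-\lambda_k\nabla f(z^{k+1})\big].\tag{5}$$

Here $P_\Omega$ is the Euclidean projection onto $\Omega$. The step is accepted when

$$\big(x^{k+1}-z^{k+1}\big)^T\big(\nabla f(x^{k+1})-\nabla f(z^{k+1})\big)\le\frac1{2\lambda_k}\|y^k-x^{k+1}\|^2.\tag{6}$$

These are formulas (13) and (14) of [4]. We assume nothing else about $z^{k+1}$.

**Remark 3.1** An acceptable step always exists. If $z^{k+1}$ minimizes $\varphi_k$ over $\Omega$, then (5) gives $x^{k+1}=z^{k+1}$, and the left-hand side of (6) vanishes.

## 4 An Inexact Proximal Step

An accepted step satisfies the classical three-point inequality of an exact proximal step. The following lemma is equivalent to [4, Lemma 4.1], and we prove it in full.

**Lemma 4.1** *If* (5) *and* (6) *hold, then*

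$$f(x^{k+1})+\frac1{2\lambda_k}\|x^{k+1}-w\|^2\le\varphi_k(w),\quad\forall w\in\Omega.\tag{7}$$

*Proof* Write $x,y,z,\lambda$ for $x^{k+1},y^k,z^{k+1},\lambda_k$. The variational inequality of the projection (5) reads $\lambda(x-w)^T\nabla f(z)\le(x-w)^T(y-x)$. Using the gradient inequality at $x$ and at $z$, and then (6) and this variational inequality, we get

$$\begin{aligned}
f(x)-f(w)&\le(x-z)^T\nabla f(x)+(z-w)^T\nabla f(z)\\
&=(x-z)^T\big(\nabla f(x)-\nabla f(z)\big)+(x-w)^T\nabla f(z)\\
&\le\frac{\|y-x\|^2+2(x-w)^T(y-x)}{2\lambda}
=\frac{\|y-w\|^2-\|x-w\|^2}{2\lambda}.\qquad\square
\end{aligned}$$

## 5 The Accelerated Inexact PPA

We now state Algorithm 2 of [4] and prove its rate.

> **Algorithm (He and Yuan)**
>
> **Step 0.** Choose $x^1\in\mathbb R^n$ and $0<\lambda_1\le\lambda_2\le\cdots$. Put $y^1=x^1$ and $t_1=1$.
>
> **Step $k$** ($k\ge1$). Find $z^{k+1}$ and $x^{k+1}$ satisfying (5) and (6), and put
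>
> $$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\tag{8a}$$
>
> $$y^{k+1}=x^{k+1}+\frac{t_k-1}{t_{k+1}}\big(x^{k+1}-x^k\big).\tag{8b}$$

By (8a), we have $t_{k+1}^2-t_{k+1}=t_k^2$ and $t_{k+1}\ge t_k+\frac12$. In particular, $t_k\ge(k+1)/2$.

**Theorem 5.1** *Let $f$ be convex and differentiable, let $\Omega$ be closed and convex, and let $\{x^k\}$ be generated by the above algorithm. Then, for every $x^*\in\Omega$, and in particular for every solution of* (1),

$$f(x^k)-f(x^*)\le\frac{2\|x^1-x^*\|^2}{\lambda_1k^2},\quad\forall k\ge2.\tag{9}$$

*Proof* The algorithm commutes with translations and is unchanged when a constant is added to $f$. We may thus assume that $x^*=0$ and $f(0)=0$. Put $w^k=(1-1/t_k)x^k$. This point lies in $\Omega$, because $w^1=0\in\Omega$ and $x^k\in\Omega$ for $k\ge2$.

For $k\ge1$, convexity and (8b) give, respectively,

$$t_{k+1}^2f(w^{k+1})\le(t_{k+1}^2-t_{k+1})f(x^{k+1})=t_k^2f(x^{k+1}),\tag{10}$$

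$$t_{k+1}(y^{k+1}-w^{k+1})=t_kx^{k+1}-(t_k-1)x^k=t_k(x^{k+1}-w^k).\tag{11}$$

Insert these into the two terms of $\varphi_{k+1}(w^{k+1})$. By $\lambda_{k+1}\ge\lambda_k$ and then (7),

$$t_{k+1}^2\varphi_{k+1}(w^{k+1})\le t_k^2\Big(f(x^{k+1})+\frac{\|x^{k+1}-w^k\|^2}{2\lambda_k}\Big)\le t_k^2\varphi_k(w^k).\tag{12}$$

Hence, for all $k\ge1$,

$$f(x^{k+1})\le\varphi_k(w^k)\le\frac{\varphi_1(0)}{t_k^2}=\frac{\|x^1\|^2}{2\lambda_1t_k^2}\le\frac{2\|x^1\|^2}{\lambda_1(k+1)^2}.\qquad\square$$

**Remark 5.1** In [4], the bound (9) is printed for $k\ge1$. The proof there, through its inequality (32), covers $x^2,x^3,\dots$, as ours does. The case $k=1$ cannot be included: for $\Omega=\mathbb R$, $f(x)=x^2$, $x^*=0$, $x^1=1$ and $\lambda_k\equiv3$, it would say that $1\le2/3$.

**Remark 5.2** Each rule of the algorithm has a single role in (12). Rule (8a) supplies the factor $t_k^2/t_{k+1}^2$ for the function term of the subproblem. Rule (8b) supplies the same factor for the squared distance. The monotonicity of $\{\lambda_k\}$ keeps the weight of that distance from growing.

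**Remark 5.3** The table lists what each proof needs once the one-step inequality is available. The middle column describes the argument of [6, 7, 13] as it would apply to the present algorithm.

| | He and Yuan [4] | Test-point proof | This paper |
|---|---|---|---|
| Uses of (7) per iteration | 2 | 1 | 1 |
| Auxiliary vector sequences | $u^k$ | $u^k$ and $w^k$ | $w^k$ |
| Vector identities to verify | 2 | 2 | 1, namely (11) |
| Monotone quantity | the energy (3) | the energy (3) | the subproblem value times $t_k^2$ |
| First step | separate estimate | separate estimate, or an added index with $t_0=0$ | the value $\varphi_1(0)$ |

The gain over the test-point proof lies in the objects to be introduced and the identities to be checked. It is not a new mechanism for acceleration: the middle term of (12) equals $E_k$, so the two monotone sequences interlace. If simplicity is measured only by the number of inequalities invoked, in the spirit of [17], then our proof improves on [4] and ties with the test-point proof.

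## 6 Conclusions

For a differentiable convex objective and nondecreasing proximal parameters, the bound of He and Yuan holds from the second iterate on. It follows from the one-step estimate (7) and the comparison (12) of consecutive subproblems. No energy has to be designed for the proof, since the function that the algorithm already minimizes at each step serves that purpose.
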